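# Combinatorial Pure Exploration on Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial pure exploration, sharper sample bounds have so far been paid for with heavier computation. We show that this can be avoided when the decisions are the unit-capacity flows of a network, which covers paths in acyclic graphs and perfect matchings in bipartite graphs. Consider $K$ arms with independent Gaussian or bounded rewards, means in $[-1,1]$, and a unique best decision. Our fixed confidence algorithm uses, in expectation, $\widetilde O(K+\gamma+\rho\log(1/\delta))$ pulls and $\widetilde O(K^{1+o(1)}\log(1/\delta))$ additional time. Here $\rho\log(1/\delta)$ is the instance-wise lower bound for Gaussian rewards and $\gamma$ is the Gaussian width complexity. Up to logarithmic factors, this is the sample bound previously obtained by enumerating the decisions, at the computational cost of minimum-cost flow. We also give a fixed budget algorithm, and a deterministic formula for $\gamma$, up to logarithms, in terms of the undirected cycles of the network.

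## 1 Introduction

In combinatorial pure exploration, a learner samples $K$ arms one at a time in order to find the feasible set of arms with the largest total mean [Chen et al., 2014]. The standard examples are routing and assignment, where the arms are the edges of a graph. With known means, these problems can be solved in almost-linear time. We ask whether the same time suffices when the means must be learned from few samples.

Gabillon et al. [2016] raised the conflict between the two resources. They compare each decision with its *complement*, the better decision that is easiest to tell apart from it. The resulting complexity $H$ improves on that of Chen et al. [2014], but their algorithms are not efficient in general.

Later work lowered the number of samples further. Chen et al. [2017] proved the instance-wise lower bound $\Omega(\rho\log(1/\delta))$. They match it up to a term involving the logarithm of the number of decisions, using the ellipsoid method and approximate Pareto curves. Cao and Krishnamurthy [2019] need only an optimization oracle, but their bound on the number of calls grows as $K^6$. Katz-Samuels et al. [2020] obtained the sample bound $\widetilde O(K+\gamma+\rho\log(1/\delta))$, which subsumes the earlier ones up to logarithms, with an algorithm that lists the decisions. Their oracle version uses $\widetilde O(K+\gamma\log(1/\delta))$ samples, and its bound on the number of calls is of order $K^4/(\Delta_{\min}^2\delta^2)$, where $\Delta_{\min}$ is the smallest gap.

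Two other lines of work concern efficiency. Ben-David and Sabato [2022] use $O(d\log d)$ calls for decisions of size $d$, with a PAC guarantee based on arm-wise confidence intervals. Jourdan et al. [2021] and Tzeng et al. [2023] study asymptotic optimality under semi-bandit feedback.

We show that on networks, polylogarithmically many flow computations give the sample bound of the enumerative algorithm, up to polylogarithmic factors. To our knowledge, almost-linear time was not known for these classes even for the weaker bound $\widetilde O(H)$. The proof has three parts.

1. The Gaussian width is governed by the *undirected* cycles of the network (Theorem 1). As a result, the exponentially many comparisons between decisions can be controlled by $K$ fractional comparisons, one per arm.
2. A near-optimal allocation can be computed without estimating the gradient of the width (Theorem 2). We put prices on the $K$ comparisons. The prices direct the new samples, and a flow computation updates the prices.
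3. The term $\rho\log(1/\delta)$ is obtained by making the constraints that define $\rho$ linear inside clusters of small diameter (Lemma 4).

## 2 Problem Formulation

A *network* is a directed multigraph with $K\ge2$ arcs and no isolated vertex, with incidence matrix $\partial$ and integer supplies $b$. The arms are the arcs. We identify sets with their indicator vectors, and the decision class is
$$\mathcal C=\{U\in\{0,1\}^K:\partial U=b\}.$$
Examples are $s$–$t$ paths in an acyclic graph, perfect matchings in a bipartite graph, and subsets of a given size. The convex hull of $\mathcal C$ is $P=\{x\in[0,1]^K:\partial x=b\}$, and $L=\ker\partial$ is the space of signed circulations. We assume that each arm belongs to some decision and is missing from another, since the other arcs can be deleted beforehand.

Rewards are independent. A reward $X$ of arm $i$ has mean $\mu_i$ and satisfies $\mathbb E\varphi(X-\mu_i)\le\mathbb E\varphi(g)$ for all convex $\varphi$, where $g\sim N(0,1)$. This covers unit-variance Gaussian rewards. It also covers rewards in $[0,1]$ after halving, because a centered variable in $[-1,1]$ is dominated in this sense by a random sign, and hence by $\sqrt{\pi/2}\,g$. The best decision $U^*$ is unique, and $\Delta_V=\langle\mu,U^*-V\rangle$.

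An *allocation* is a vector $\tau>0$, and we always write $\sigma=\tau^{-1/2}$. Products of vectors are coordinatewise, $\oplus$ is the symmetric difference, and $g$ is from now on a standard Gaussian vector. Define
$$\rho=\min\Big\{\|\tau\|_1:\sum_{i\in V\oplus U^*}\frac1{\tau_i}\le\Delta_V^2\ \ \forall V\Big\},\qquad 
\gamma=\inf_\tau\|\tau\|_1\Big(\mathbb E\max_{V\ne U^*}\frac{|\langle\sigma g,V-U^*\rangle|}{\Delta_V}\Big)^2 .$$
Katz-Samuels et al. [2020] omit the absolute value. Their $\gamma^*+\rho^*$ is within a constant factor of our $\gamma$.

We also recall the complexity of Gabillon et al. [2016]. Let $H_{U,V}=|U\oplus V|^2/\langle\mu,V-U\rangle^2$. The complement $\mathsf C_U$ of $U\neq U^*$ minimizes $H_{U,V}$ among the decisions $V$ better than $U$. Then $H_i=\max\{H_{U,\mathsf C_U}:i\in U\oplus\mathsf C_U\}$ and $H=\sum_iH_i$.

Real arithmetic and Gaussian draws have unit cost. Graph algorithms are called on rounded, integer data. We write $\ell(x)=\ell_0+\lceil\log_2x\rceil$, where $\ell_0$ is a sufficiently large absolute constant. All exponents written $O(1)$ are absolute and do not depend on $\ell_0$.

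## 3 The Cycle Complexity

The bound $H$ arises by giving each arm a tolerance $s_i$ and estimating each arm to its tolerance. We keep the tolerances, but let the arms of a cycle share them.

**Definition 1.** A vector $s\ge0$ is *admissible* if $\sum_{i\in V\oplus U^*}s_i\le\Delta_V$ for all $V\in\mathcal C$. The *cycle complexity* $H^\circ$ is the infimum of $\|\tau\|_1$ over the allocations for which some admissible $s$ satisfies
$$\sum_{i\in C}\frac1{\tau_i}\le\Big(\sum_{i\in C}s_i\Big)^2\quad\text{for every simple cycle $C$ of the underlying undirected graph.}\tag{1}$$

**Theorem 1.** *For every network instance,*
$$\rho\le H^\circ\le H\qquad\text{and}\qquad\tfrac2\pi H^\circ\le\gamma\le O(\log^3K)\,H^\circ .$$

The proof is in Appendix B. The quantity $\rho$ constrains only the cycles along which $U^*$ can be exchanged. Theorem 1 says that the union bound over all decisions costs the same, up to logarithms, as constraining the remaining cycles too.

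Two examples show the range. For two disjoint paths with gap $\Delta$, we have $\rho=H^\circ=K^2/\Delta^2$, while $H=K^3/\Delta^2$. Now take one arc that beats by $\Delta$ a series of $m$ pairs of tied parallel arcs. Then $\rho=O(m^2/\Delta^2)$, while the cycles formed by the pairs force $H^\circ\ge m^3/\Delta^2$.

## 4 Learning Algorithms

Both algorithms are built on a procedure that receives a guess $B\ge K$ of the complexity. Whenever a guess is in use, $\ell$ stands for $\ell(B)$.

### 4.1 Computing an Allocation

Given an estimate $\nu$ of $\mu$, a decision $U$ that is best for $\nu$, and $\varepsilon>0$, the *margin function* is $f(x)=\varepsilon+\langle\nu,U-x\rangle$. Put
$$\|\xi\|_f=\max_{x,x'\in P}\frac{\langle\xi,x-x'\rangle}{f(x)+f(x')},\qquad w_f(\tau)=\mathbb E\|\sigma g\|_f,\qquad\gamma(f)=\inf_\tau\|\tau\|_1w_f(\tau)^2 .$$

**Theorem 2.** *Let $f$ be a margin function on a network, with $\varepsilon\ge B^{-1/2}$ and with $\varepsilon$ and $\|\nu\|_\infty$ polynomially bounded in $B$. The procedure* Design$(f,B)$ *runs in time $K^{1+o(1)}\ell^{O(1)}$ and returns $\tau$ with $\|\tau\|_1\le\ell^{O(1)}B$. If $B\ge\gamma(f)$, then $w_f(\tau)\le1$ with probability at least $1-\ell^{O(1)}e^{-\ell}$.*

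We abbreviate a probability of this form by "w.h.p." The procedure works in *residual coordinates*: we reverse the arcs of $U$ and replace $x$ by $y=|x-U|$. Then $P$ becomes $Y=[0,1]^K\cap L$, the decision $U$ becomes $0$, and $f(y)=\varepsilon+\langle c,y\rangle$ with $\langle c,y\rangle\ge0$ on $Y$. The sign changes do not affect the law of $g$.

The first lemma builds one fractional comparison $z_i$ for each arm.

**Lemma 1.** *Suppose $w_f(\tau)\le1$ and $\max_i\sigma_i\le\sqrt K\varepsilon$. In time $K^{1+o(1)}\ell^{O(1)}$ one can compute a vector $r$ with $0<r_i\le\ell^{O(1)}K\varepsilon$ and a matrix $Z$ with rows $z_i$ such that w.h.p.*

*(i) $\langle Z\xi,h\rangle=\langle\xi,h\rangle$ for all $\xi\in\mathbb R^K$ and $h\in L$;*

*(ii) $\|\sigma z_i\|_2\le r_i$ for all $i$;*

*(iii) $\langle r,y\rangle\le Af(y)$ for all $y\in Y$, where $1\le A=\ell^{O(1)}$ is known in advance.*

*The matrix is implicit, and products with $Z$ and $Z^\top$ take time $K\ell^{O(1)}$.*

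The main step, Halve, is given in Figure 1. It uses the function
$$\omega(\xi,v)=\max_{y\in Y}\langle\xi-\theta c-rv,\;y\rangle\ \ge0 .$$
The vector $v$ is extra tolerance bought for the arms at prices $\pi$, and $\omega$ measures the noise that this tolerance fails to absorb.

> **Figure 1: Halve$(f,\tau,B)$.**
>
> Compute $r$ and $Z$ by Lemma 1. Set $\theta=1/(1000\ell^2)$, $\kappa=\theta/A$, $\eta=\kappa^2/(32\ell)$, $T=\lceil\ell/(\eta\kappa)\rceil$ and $B'=8\ell^2B/\theta^2$. Let $\tau_1=\tau$ and let $\pi_1$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Compute estimates $\widehat e_{t,j}$, within a factor 2, of the scores $e_{t,j}=\sigma_{t,j}^2\sum_i\pi_{t,i}Z_{ij}^2/r_i^2$.
> 2. Choose $u_t\in[0,1]^K$ maximizing $\langle u_t,\widehat e_t\rangle$ subject to $\langle u_t,\tau_t\rangle\le B'$. Set $\tau_{t+1}=(1+u_t)\tau_t$.
> 3. Draw a fresh $g_t$. Find $v_t\in[0,\ell]^K$ minimizing $\langle\pi_t,v\rangle+\omega(\sigma_tg_t,v)/(A\varepsilon)$ up to an additive $\kappa$.
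> 4. Set $\pi_{t+1,i}\propto\pi_{t,i}e^{\eta v_{t,i}}$.
>
> Return $\tau'=\tau_{T+1}$.

**Lemma 2.** Halve *runs in time $K^{1+o(1)}\ell^{O(1)}$ and returns $\tau'\ge\tau$ with $\|\tau'\|_1\le\|\tau\|_1+\ell^{O(1)}B$. If the hypotheses of Lemma 1 hold and $B\ge\gamma(f)$, then $w_f(\tau')\le1/2$ w.h.p.*

Design$(f,B)$ starts from $\tau_i=B/K$ and applies Halve$(2^jf,\tau,B)$ for $j=\lceil\log_2\sqrt K\rceil,\dots,1$. The proofs are in Appendices C and D.

### 4.2 Estimating the Gaps

We use Design inside the phased scheme of Katz-Samuels et al. [2020], as shown in Figure 2.

> **Figure 2: Explore$(B)$.**
>
> Let $\varepsilon_k=4KB\,2^{-k}$, let $k^*$ be the first $k$ with $\varepsilon_k\le B^{-1/2}$, and let $\nu_0=0$.
>
> For $k=0,\dots,k^*-1$:
> 1. Let $f_k$ be the margin function of $(\nu_k,\varepsilon_k)$, and let $\tau=$ Design$(f_k,B)$.
> 2. Pull each arm $i$ afresh $n_i=\lceil(4800k^*)^2\tau_i\rceil$ times.
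> 3. Round the empirical means to multiples of $\varepsilon_{k+1}/(8K)$ to obtain $\nu_{k+1}$.
>
> Return $\nu=\nu_{k^*}$, a best decision $U$ for $\nu$, and the last counts $(n_i)$.

To keep all numbers bounded, a run is abandoned if a Gaussian draw has a coordinate beyond $\pm\ell$, or an empirical mean lies beyond $\pm(B+\ell)$. An abandoned call of Design returns its current allocation.

**Lemma 3.** Explore$(B)$ *uses at most $\ell^{O(1)}B$ pulls and $K^{1+o(1)}\ell^{O(1)}$ additional time. If $B\ge\max(2\gamma,\|\mu\|_\infty)$, then with probability at least $0.98$ both of the following hold.*

*(i) $\frac12\Delta_V\le\langle\nu,U^*-V\rangle\le\frac32\Delta_V$ for all $V$. In particular, $U=U^*$.*

*(ii) The error $\xi$ of fresh empirical means based on at least $n_i$ pulls of each arm $i$ satisfies, with probability at least $0.99$, $|\langle\xi,V-U^*\rangle|\le\Delta_V/4$ for all $V$.*

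### 4.3 The Fixed Budget Setting

Given a budget $n\ge K$, divide half of it equally among the guesses $B=K2^j\le n$, $j\geq 0$. For each guess, run Explore$(B)$ independently as many times as its worst-case number of pulls allows, and keep the most frequent answer as a candidate. Then compare each pair of candidates by pulling the arms of their symmetric difference equally often, with at most $n/\ell(n)^2$ pulls per pair. Return a candidate that wins all its comparisons, or any decision if there is none.

**Theorem 3.** *On every network instance with $\mu\in[-1,1]^K$, this algorithm runs in time $nK^{o(1)}\ell(n)^{O(1)}$ and errs with probability at most*
$$2\exp\Big(-\frac{n}{\ell(n)^{O(1)}\,(K+\gamma)}\Big).$$

### 4.4 The Fixed Confidence Setting

We explore at constant confidence and then verify, following Karnin [2016] and Chen et al. [2017]. Verification needs a second allocation. Let $\rho(\nu)$ be the value of $\rho$ for the means $\nu$.

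**Lemma 4.** *Let $\nu$ be an output of* Explore$(B)$ *with a unique best decision $U$ and residual costs $c$, and let $m\ge1$ be an integer. In time $mK^{1+o(1)}\ell^{O(1)}$ one can draw $\tau\ge0$ with $\|\tau\|_1\le\ell^{O(1)}m\rho(\nu)$ such that each fixed simple directed cycle $C$ of the residual graph satisfies*
$$\sum_{i\in C}\frac1{\tau_i}\le\frac{c(C)^2}{16m}$$
*with probability at least $1-e^{-m/8}$.*

For $j=1,2,\dots$, the algorithm makes the following trial, with $B=K2^j$ and $m=\lceil8\log(2^{j+1}/\delta)\rceil$.

1. Run Explore$(B)$. Move to the next trial if the run is abandoned or $\nu$ has several best decisions. The entries of $\nu$ are multiples of $q=\varepsilon_{k^*}/(8K)$.
2. Draw $\tau$ by Lemma 4. Move to the next trial if $\|\tau\|_1>\ell^{c_1}B$, where $c_1$ is a large absolute constant.
3. Pull each arm $i$ afresh $n_i+\lceil\tau_i\rceil$ times, with the same rule for abandoning. Round the empirical means to multiples of $q/(8K)$ to obtain $\widetilde\mu$. Return $U$ if it is a best decision for $\widetilde\mu-\nu/4$.

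**Theorem 4.** *Let $\delta\le1/e$. On every network instance, this algorithm stops almost surely and returns $U^*$ with probability at least $1-\delta$. Suppose moreover that $\mu\in[-1,1]^K$, and let $\Gamma=K+\gamma+\rho\log(1/\delta)$. Then the expected number of pulls is at most $\Gamma\,\ell(\Gamma)^{O(1)}$. Apart from constant time per pull, the expected running time is*
$$K^{1+o(1)}\,\ell(\Gamma)^{O(1)}\log(1/\delta).$$

## 5 Discussion

By Theorem 1, both guarantees remain true with $\gamma$ replaced by $H^\circ$ or by $H$. On networks, the improvement of Gabillon et al. [2016] and the later Gaussian width improvement are therefore both available at almost the cost of offline optimization. For Gaussian rewards, Theorem 4 meets the lower bound of Chen et al. [2017] up to logarithms whenever $\rho\log(1/\delta)\ge K+\gamma$.

We do not claim instance optimality outside that regime. The logarithmic exponents are large and we have not optimized them, so the algorithms are not practical as written. The factor $K^{o(1)}$ comes only from the flow solver. The near-linear solver in the recent preprint of Wice [2026] would replace it by logarithms, in expected time.

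## A Useful Tools

This appendix collects the known results that we use. We write $|h|_s=\sum_is_i|h_i|$, and $a_+$ and $a_-$ for positive and negative parts.

**Fact 1 (flows** [Chen et al., 2022; van den Brand et al., 2023]**).** With $M$ arcs and integer data bounded by $W$, a minimum-cost flow and optimal vertex potentials can be computed deterministically in time $M^{1+o(1)}\log^{O(1)}(2W)$.

For real costs $a$ and capacities $u$, duality gives
$$-\min\{\langle a,y\rangle:\partial y=0,\ 0\le y\le u\}=\min_\phi\sum_iu_i\big((a+\partial^\top\phi)_i\big)_- .\tag{2}$$
If the data are bounded by $W\geq1$, shortest-path potentials give a minimizer of size $O(MW)$. Rounding the data to multiples of $\zeta/O(M^2W)$ therefore yields a $\phi$ within $\zeta$ of the minimum. In all our calls, $W$ and $1/\zeta$ are at most $(B\ell)^{O(1)}$.

**Fact 2 (oblivious routing).** For positive lengths $s$, there is a linear map $R$ from demands to flows with $\partial R\partial=\partial$ such that $|Rd|_s$ is at most $O(\log K)$ times the cheapest undirected routing cost of $d$. It is obtained by averaging over the random trees of Fakcharoenphol et al. [2004]. If $\max s/\min s\le K^2$, such a map with ratio $\log^{O(1)}K$ can be built, and $R$ and $R^\top$ can be applied, in time $K\log^{O(1)}K$ [Rozhoň et al., 2022].

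We use the routing as a preconditioner, an idea due to Sherman [2017]. Put $Z=(I-R\partial)^\top$. Since $Z^\top h=h$ on $L$,
$$\langle Z\xi,h\rangle=\langle\xi,h\rangle\ \ (h\in L),\qquad z_i\in L,\qquad|z_i|_s\le\alpha s_i .\tag{3}$$
Here $\alpha=O(\log K)$ when only existence matters. In Appendix C, $\alpha=\ell^{O(1)}$ denotes a bound valid for both versions.

**Fact 3 (decomposition** [Bernstein et al., 2022]**).** Given a digraph on $N$ vertices with nonnegative integer costs $c$ and an integer $D\geq1$, one can remove a random set of arcs in near-linear time with two properties. Vertices in the same remaining strong component are at distance at most $D$ from each other in the original graph. Arc $i$ is removed with probability $O(c_i\log^2N/D+N^{-10})$.

After subdividing arcs and adding isolated vertices if needed, a union bound gives $1\le\beta=O(\log^2K)$ such that a fixed simple cycle of cost at most $D/\beta$ stays intact with probability at least $1/2$.

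**Fact 4 (Gaussian inequalities).** Let $\|\cdot\|$ be a seminorm.

(a) By Jensen's inequality, $\mathbb E\|\sigma g\|$ is nondecreasing in each $\sigma_i\ge0$.

(b) The map $g\mapsto\|\sigma g\|$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb E\|\sigma g\|$. Hence $\mathbb P(\|\sigma g\|>\ell\,\mathbb E\|\sigma g\|)\le e^{-(\ell-1)^2/\pi}$.

(c) [Gordon, 1988] Let $S$ be a set of unit vectors and $G$ an $m\times K$ standard Gaussian matrix. With probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in S}\|Gu\|_2\ge\sqrt{m-1}-\mathbb E\sup_{u\in S}\langle g,u\rangle-t.$$

(d) [Nelson, 1973] Let $(g_j,g'_j)$ be independent jointly Gaussian pairs of standard variables, with correlations in $[0,\chi]$. For nonnegative functions $a$ and $b$, $\mathbb E[a(g)b(g')]\le\|a\|_{L^{1+\chi}}\|b\|_{L^{1+\chi}}$.

Three elementary observations complete the list. First, every $h\in L$ is a sum of flows on simple undirected cycles whose signs agree with $h$. By the triangle inequality, (1) is equivalent to
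$$\|\sigma h\|_2\le|h|_s\quad\text{for all }h\in L.\tag{4}$$
Second, suppose $s>0$ and $\|\sigma h\|_2\le a|h|_s$ on $L$. By (3), each $(Z\sigma g)_i$ has standard deviation at most $a\alpha s_i$, so
$$\mathbb E\sup_{h\in L,\ |h|_s\le1}\langle\sigma g,h\rangle\le\mathbb E\max_i\frac{|(Z\sigma g)_i|}{s_i}\le a\alpha\sqrt{2\log 2K}.\tag{5}$$
Third, since $U$ minimizes $f$, for all $x_0,x\in P$ we have
$$\|\xi\|_f\le\max_{x'\in P}\frac{|\langle\xi,x'-x_0\rangle|}{f(x')}\qquad\text{and}\qquad|\langle\xi,x-U\rangle|\le2\|\xi\|_ff(x).\tag{6}$$

## B Proof of Theorem 1

**Step 1: $\rho\le H^\circ$.** Apply (4) to $h=V-U^*$ and use admissibility.

**Step 2: $H^\circ\le H$.** Take $\tau_i=H_i$ and $s_i=H_i^{-1/2}$, so that (1) holds. Given $V\ne U^*$, follow the chain of complements $V=X_1,\dots,X_p=U^*$ of Gabillon et al. [2016]. Then
$$\Delta_V=\sum_{j<p}\frac{|X_j\oplus X_{j+1}|}{\sqrt{H_{X_j,X_{j+1}}}}\overset{(a)}\ge\sum_{j<p}\ \sum_{i\in X_j\oplus X_{j+1}}s_i\overset{(b)}\ge\sum_{i\in V\oplus U^*}s_i,$$
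where **(a)** is the definition of $H_i$, and **(b)** holds because each arm of $V\oplus U^*$ changes at some step. Thus $s$ is admissible.

**Step 3: $H^\circ\le\frac\pi2\gamma$.** Fix $\tau$, let $\lambda(g)=\max_{V\ne U^*}|\langle\sigma g,V-U^*\rangle|/\Delta_V$, and let $w=\mathbb E\lambda(g)$. Use residual coordinates at $U^*$, with the true costs $c$. Neither of the vectors $\lambda(g)c\pm\sigma g$ has a negative directed cycle. Shortest-path potentials therefore give nonnegative vectors $a^\pm=\lambda(g)c\pm\sigma g+\partial^\top\phi^\pm$.

Their average $s^g$ satisfies $\langle s^g,y\rangle=\lambda(g)\langle c,y\rangle$ on $Y$. For $h\in L$, it also satisfies $|\langle\sigma g,h\rangle|=\frac12|\langle a^+-a^-,h\rangle|\le|h|_{s^g}$. Taking expectations, $s=\mathbb Es^g/w$ is admissible and $|h|_s\ge\sqrt{2/\pi}\,\|\sigma h\|_2/w$. Hence the allocation $\frac\pi2w^2\tau$ satisfies (1).

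**Step 4: $\gamma\le O(\log^3K)H^\circ$.** Let $(\tau,s)$ be feasible in Definition 1. Apply (5) with $a=1$ and lengths $s+\zeta$, under which $V-U^*$ has length at most $\Delta_V+K\zeta$. Letting $\zeta\downarrow0$ gives $\mathbb E\lambda(g)\le\alpha\sqrt{2\log2K}$. □

## C Proof of Lemma 1

We replace the expectation in Step 3 above by a sum of a few samples. The difficulty is to cover all cycles at once. We do so one scale at a time, in the spirit of the girth doubling of Fenner et al. [2016].

**Step 1: one sample.** Draw $g$ and put $\xi=\sigma g$. Solve (2) to accuracy $\ell\varepsilon$, with unit capacities and each of the costs $2\ell c\pm\xi$. Let $a^\pm=2\ell c\pm\xi+\partial^\top\phi^\pm$ and $s^g=(|a^+|+|a^-|)/2$. As before,
$$|\langle\sigma g,h\rangle|\le|h|_{s^g}\quad\text{for all }h\in L.\tag{7}$$
By Fact 4(b) and (6), w.h.p. $|\langle\xi,y\rangle|\le2\ell f(y)$ on $Y$. In that case the left side of (2) is at most $2\ell\varepsilon$, so the negative parts of each of $a^+$ and $a^-$ sum to at most $3\ell\varepsilon$. Since $|a|=a+2a_-$,
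$$\langle s^g,y\rangle\le2\ell\langle c,y\rangle+6\ell\varepsilon\le6\ell f(y)\quad\text{on }Y.\tag{8}$$

**Step 2: all cycles.** Let $\bar w=2\alpha\sqrt{2\log2K}$ and $m=\lceil(\bar w+\ell+2)^2\rceil$. Start with $s^{(0)}_i=\varepsilon/K$, and obtain $s^{(k+1)}$ by adding to $s^{(k)}$ the vectors $s^g$ of $m$ fresh draws. We claim that w.h.p.
$$\|\sigma h\|_2\le a_k|h|_{s^{(k)}}\ \text{ on }L,\qquad a_k=\max(1,K^{3/2}2^{-k}).$$
For $k=0$ this follows from $\sigma_i\le\sqrt K\varepsilon$. Assume it for $k$, and let
$$S=\{\sigma h:\ h\in L,\ \|\sigma h\|_2=1,\ |h|_{s^{(k)}}\le2/a_k\}.$$
By (5), the Gaussian width of $S$ is at most $\bar w$. Let $G$ have the fresh draws as rows. By Fact 4(c) with $t=\ell$, w.h.p. $\|Gu\|_2\ge1$ on $S$. Take $h\in L$ with $\|\sigma h\|_2=1$.

*Case 1) $\sigma h\in S$.* By (7), $|h|_{s^{(k+1)}}\ge\|G\sigma h\|_1\ge1$.

*Case 2) $\sigma h\notin S$.* Then $|h|_{s^{(k+1)}}\ge|h|_{s^{(k)}}>2/a_k$.

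This proves the claim for $k+1$. After $k_0=\lceil\frac32\log_2K\rceil$ blocks, the lengths satisfy (4).

**Step 3: routing.** Let $s_i=\min(s_i^{(k_0)},K\varepsilon)$. The left side of (1) is at most $K^2\varepsilon^2$ for any cycle, so (1) and (4) survive the truncation. The lengths now have ratio at most $K^2$. Build $Z$ by Fact 2 and set $r=\alpha s$. Properties (i) and (ii) follow from (3) and (4). Property (iii) follows from (8), with $A=\alpha(1+6\ell mk_0)$. We used $2mk_0$ flow computations. □

## D Proofs of Lemma 2 and Theorem 2

### D.1 Implementation

The score $e_{t,j}$ is $\sigma_{t,j}^2$ times the variance of the $j$-th coordinate of $Z^\top(\sqrt{\pi_t}\,g/r)$. Averaging squares over $O(\ell)$ independent draws gives all the scores within a factor 2 w.h.p. Line 2 is a fractional knapsack problem, solved by sorting, and it adds at most $B'$ to $\|\tau_t\|_1$.

Line 3 is a single flow computation. Write $a=\sigma_tg_t-\theta c-\partial^\top\phi$. By (2), $\omega(\sigma_tg_t,v)=\min_\phi\sum_i(a_i-r_iv_i)_+$. Let $p_i=\min(1,A\varepsilon\pi_{t,i}/r_i)$. For fixed $\phi$, the best $v_i$ is $\min(\ell,(a_i)_+/r_i)$ if $p_i<1$, and $0$ otherwise. With this choice, $A\varepsilon$ times the objective equals
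$$\sum_i\Big[p_i(a_i)_++(1-p_i)(a_i-\ell r_i)_+\Big].$$
Minimizing this over $\phi$ is an instance of (2) with two parallel copies of each arc. Since $T$ and $B'/B$ are $\ell^{O(1)}$, the bounds on the time and on $\|\tau'\|_1$ follow.

### D.2 The Width Is Halved

Assume the conclusions of Lemma 1. Since $B\ge\gamma(f)$, there is an allocation $\tau^*$ with $\|\tau^*\|_1\le B'$ and $w_f(\tau^*)\le\theta/(2\ell)$. Let $F_t=\{j:\tau_{t,j}<\tau^*_j\}$ be the set of undersampled arms, which the algorithm does not know.

**Step 1: the undersampled arms have small score.** Let $\lambda_{t,i}=\|\sigma_tz_i\|_2^2/r_i^2\in[0,1]$, and suppose that all score estimates are accurate. Then
$$e_t(F_t)\overset{(a)}\le4\langle u_t,e_t\rangle\overset{(b)}\le8\langle\pi_t,\lambda_t-\lambda_{t+1}\rangle,$$
where **(a)** holds because the indicator of $F_t$ is feasible in line 2, and **(b)** uses $1/(1+u)\le1-u/2$ on $[0,1]$. The prices move slowly, since $\pi_{t+1}\le e^{\eta\ell}\pi_t\le(1+2\eta\ell)\pi_t$. Summation by parts gives
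$$\sum_t\langle\pi_t,\lambda_t-\lambda_{t+1}\rangle\le1+\sum_t\langle\pi_{t+1}-\pi_t,\lambda_{t+1}\rangle\le1+2\eta\ell T.$$
The average of $e_t(F_t)$ is thus at most $8/T+16\eta\ell\le\kappa^2$. By concavity,
$$\frac1T\sum_t\sqrt{e_t(F_t)}\le\kappa.\tag{9}$$

**Step 2: line 3 has a cheap solution.** Let $\mathbb E_t$ be the expectation over $g_t$ given the past. Split $\xi=\sigma_tg_t$ into its part $\xi'$ on $F_t$ and the remainder $\xi''$. Consider $v^\circ_i=\min(\ell,|(Z\xi')_i|/r_i)$. By Jensen's inequality, $\mathbb E_t\langle\pi_t,v^\circ\rangle\le\sqrt{e_t(F_t)}$. By Lemma 1(i),
$$\omega(\xi,v^\circ)\le\max_{y\in Y}\langle\xi''-\theta c,y\rangle+\sum_i\big(|(Z\xi')_i|-\ell r_i\big)_+ .$$
By Lemma 1(ii), the sum has expectation at most $\|r\|_1e^{-\ell^2/2}\le\theta\varepsilon$. Here we use that $K\le2^\ell$ and that $\ell_0$ is large.

By Fact 4(a), $\mathbb E_t\|\xi''\|_f\le\theta/(2\ell)$. If $\|\xi''\|_f\le\theta/2$, the maximum is at most $\theta\varepsilon$ by (6). The opposite event has probability at most $e^{-(\ell-1)^2/\pi}$. On it, the maximum is at most $\|\xi\|_1$, whose second moment is at most $K^3\varepsilon^2$. By Cauchy–Schwarz, this event contributes at most $\theta\varepsilon$.

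Thus $\mathbb E_t\,\omega(\xi,v^\circ)\le3\theta\varepsilon=3\kappa A\varepsilon$. Write $\omega_t=\omega(\sigma_tg_t,v_t)$. The near-optimality of $v_t$ and (9) give
$$\frac1T\sum_t\mathbb E_t\Big[\langle\pi_t,v_t\rangle+\frac{\omega_t}{A\varepsilon}\Big]\le5\kappa.\tag{10}$$

**Step 3: every arm buys little tolerance.** The standard regret bound for exponential weights gives, for every $i$,
$$\sum_tv_{t,i}\le\sum_t\langle\pi_t,v_t\rangle+\frac{\log K}\eta+\eta\ell^2T\le\sum_t\langle\pi_t,v_t\rangle+2\kappa T.$$
By Azuma's inequality, each of the $K+1$ sums $\sum_tv_{t,i}$ and $\sum_t\langle\pi_t,v_t\rangle$ is within $\kappa T$ of the sum of its conditional means, except with probability $2e^{-\kappa^2T/(2\ell^2)}\le2e^{-16\ell}$. Together with (10), this shows that w.h.p.
$$\frac1T\sum_t\mathbb E_tv_{t,i}\le9\kappa\ \text{ for all }i,\qquad\frac1T\sum_t\mathbb E_t\,\omega_t\le5\theta\varepsilon.\tag{11}$$

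**Step 4: from averages to the width.** Fix a run on which (11) holds. In round $t$, the outputs of line 3 are functions $v_t(\cdot)$ and $\omega_t(\cdot)$ of the Gaussian draw. These functions are now fixed, and (11) bounds their Gaussian means.

Let $Y_\varepsilon=\{y\in Y:\langle c,y\rangle\le\varepsilon\}$. For a new Gaussian vector $g$, let $y(g)$ maximize $\langle\sigma'g,y\rangle$ over $Y_\varepsilon$, and let $W$ be the expected maximum. Since $0\in Y_\varepsilon$ and $\varepsilon y/f(y)\in Y_\varepsilon$ for all $y\in Y$, (6) gives $w_f(\tau')\le2W/\varepsilon$.

The maximizer could favor exactly the arms on which $v_t$ is large, so we evaluate $v_t$ at a weakly correlated point. Let $\chi=\ell^{-2}$. Let $g^t$ be a standard Gaussian vector whose $j$-th coordinate has correlation $\chi\sigma'_j/\sigma_{t,j}\le\chi$ with $g_j$, independently over $j$. Then $\mathbb E[\sigma_tg^t\mid g]=\chi\sigma'g$, and the definition of $\omega$ yields
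$$\chi W=\mathbb E\langle\sigma_tg^t,y(g)\rangle\le\theta\varepsilon+\mathbb E\,\omega_t(g^t)+\sum_ir_i\,\mathbb E\big[v_{t,i}(g^t)\,y_i(g)\big].\tag{12}$$
Put $m_0=e^{-1/\chi}$. Any random variable $X\in[0,1]$ satisfies
$$\|X\|_{L^{1+\chi}}\le(\mathbb EX+m_0)^{1-\chi}\le e(\mathbb EX+m_0).$$
Applying this to $v_{t,i}/\ell$ and to $y_i$, Fact 4(d) gives
$$\mathbb E\big[v_{t,i}(g^t)y_i(g)\big]\le e^2(\mathbb E_tv_{t,i}+\ell m_0)(\mathbb Ey_i+m_0).$$
We have $\ell m_0\le\kappa$ and $m_0\|r\|_1\le A\varepsilon$, and Lemma 1(iii) gives $\langle r,\mathbb Ey\rangle\le2A\varepsilon$. Averaging (12) over $t$ and using (11),
$$\chi W\le6\theta\varepsilon+e^2\cdot10\kappa\cdot3A\varepsilon\le228\,\theta\varepsilon .$$
Therefore $w_f(\tau')\le456\,\theta\ell^2<1/2$, which proves Lemma 2. □

### D.3 Proof of Theorem 2

An allocation of total $B$ has all coordinates at most $B$. Hence $B\ge\gamma(f)$ implies $w_f(B\mathbf 1)\le1$, and the initial allocation has $w_f\le\sqrt K$. Throughout the procedure, $\sigma_i\le\sqrt{K/B}\le\sqrt K\varepsilon$.

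The function $2^jf$ is the margin function of $(2^j\nu,2^j\varepsilon)$, with $w_{2^jf}=2^{-j}w_f$ and $\gamma(2^jf)\le B$. By Lemma 2, the call with index $j$ turns $w_f\le2^j$ into $w_f\le2^{j-1}$ w.h.p. There are at most $\ell$ calls. □

## E Proof of Lemma 3

The resource bounds follow from Theorem 2, Fact 1 and $k^*=O(\ell)$. For the rest, let $\Delta(x)=\langle\mu,U^*-x\rangle$ and $f^*_k=\Delta+\varepsilon_k$. The induction hypothesis is
$$|\langle\nu_k-\mu,x-U^*\rangle|\le\tfrac14f_k^*(x)\quad\text{for all }x\in P.\tag{13}$$
It holds for $k=0$ because $\|\mu\|_1\le KB$.

Assume (13), and let $U_k$ be best for $\nu_k$. Taking $x=U_k$ shows that $0\le\langle\nu_k,U_k-U^*\rangle\le\varepsilon_k/4$. It follows that $\frac34f_k^*\le f_k\le\frac32f_k^*$. By (6) with $x_0=U^*$, we get $\gamma(f_k)\le\frac{16}9\gamma\le B$, so Design succeeds w.h.p.

Let $\xi$ be the error of the fresh empirical means. Replacing the rewards by Gaussian ones, one at a time, gives $\mathbb E\|\xi\|_{f_k}\le1/(4800k^*)$. By Markov's inequality, $\|\xi\|_{f_k}\le1/48$ except with probability $1/(100k^*)$. In that case
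$$|\langle\xi,x-U^*\rangle|\le\frac{f_k(x)+f_k(U^*)}{48}\le\frac{3f_k^*(x)}{48}\le\frac{f^*_{k+1}(x)}8.\tag{14}$$
Rounding adds at most $\varepsilon_{k+1}/8$, so (13) holds for $k+1$. The total probability of a failure, including an abandoned run, is at most $0.01+\ell^{O(1)}e^{-\ell}\le0.02$.

Finally, Cauchy–Schwarz and Theorem 1 give, for $V\ne U^*$,
$$|V\oplus U^*|^2/\Delta_V^2\le\rho\le\tfrac\pi2\gamma .\tag{15}$$
Thus $\Delta_V\ge B^{-1/2}\ge\varepsilon_{k^*}$, and $f^*_{k^*}(V)\le2\Delta_V$. Part (i) now follows from (13). Part (ii) follows from the argument for (14) in the last phase, together with Fact 4(a). □

## F Fixed Budget Results: Proof of Theorem 3

In this appendix $\ell=\ell(n)$. Let $\ell^{c_0}B$, with $c_0\geq 1$, bound the pulls of Explore$(B)$. There are at most $\ell$ guesses and at most $\ell^2/2$ pairs of candidates, so the budget is respected. There are at most $n/K$ runs, which gives the time bound.

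We may assume $n\ge8\ell^{c_0+2}(K+\gamma)$, since otherwise the error bound is trivial. Some guess satisfies $2\gamma\le B\le4(K+\gamma)$, and it is run $R\ge n/(16\ell^{c_0+1}(K+\gamma))$ times. By Lemma 3 and Hoeffding's inequality, its candidate is $U^*$ except with probability $e^{-R/3}$.

When $U^*$ is compared with a candidate $V$, each of the $d=|V\oplus U^*|$ arms is pulled at least $n/(2\ell^2d)$ times. By the Chernoff bound and (15), $U^*$ fails to win with probability at most
$$\exp\big(-n\Delta_V^2/(4\ell^2d^2)\big)\le\exp\big(-n/(2\pi\ell^2\gamma)\big).$$
We conclude with a union bound over these at most $\ell+1$ events and the inequality $\min(1,Me^{-x})\le2^{1-x/\log M}$, valid for $M\ge2$. □

## G Fixed Confidence Results: Proof of Theorem 4

### G.1 Proof of Lemma 4

Using potentials, make the residual costs $c$ nonnegative multiples of $q$. Every directed cycle costs at least $q$, because $U$ is the unique best decision. Let $\tau^\circ$ attain $\rho(\nu)$. Each simple directed cycle has the form $V\oplus U$. Splitting a closed directed walk into such cycles shows that the sum of $1/\tau^\circ_i$ along the walk is at most the square of its cost.

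Consider the $O(\ell)$ scales $D=q,2q,4q,\dots$ up to $2\beta\|c\|_1$. At each scale, apply Fact 3 and also delete the arcs with $c_i>D$. Let $E_D$ be the set of remaining arcs that lie on a remaining directed cycle. We skip the scale if $E_D$ is empty.

**Step 1: the constraints become linear.** We claim that each simple directed cycle $C\subseteq E_D$ satisfies
$$\sum_{i\in C}1/\tau_i^\circ\le18D\,c(C).$$
This is immediate if $c(C)\le D$. Otherwise, cut $C$ greedily into at most $2c(C)/D$ paths of cost at most $2D$. The ends of each path lie in one strong component, so the path extends to a closed walk of cost at most $3D$. Each path therefore contributes at most $9D^2$, which proves the claim.

Put $t^\circ=1/(18D\tau^\circ)$. By the claim, $c-t^\circ$ has no negative cycle in $E_D$. Hence some potentials satisfy $c+\partial^\top\phi\ge t^\circ$ on $E_D$.

**Step 2: one flow computation per scale.** Let $x_0=q/(16K^2)$, and define
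$$\psi(t)=\sum_x\frac{(x-t)_+}{x^2},\qquad x\in\{x_0,2x_0,4x_0,\dots\}\cap[0,4KD].$$
This function is nonincreasing, and $\psi(t)\le2/t$ for $t>0$. The term with $x\in[2t,4t)$ shows that $\psi(t)\ge1/(8t)$ on $[x_0/2,KD]$. For $t\le x_0/2$, we have $\psi(t)\ge8K^2/q$.

Minimize $\sum_{i\in E_D}\psi(t_i)$ over $t=c+\partial^\top\phi$, to accuracy $1/(KD)$. This is an instance of (2) with $O(\ell)$ copies of each arc. Some potentials give $t_i\ge q/K$ for all $i$, so the minimum is at most $2K^2/q$. The computed solution therefore has $t_i>x_0/2$ on $E_D$.

Each arc of $E_D$ lies on a cycle in $E_D$ of cost at most $KD$, so $t_i\le KD$ and $t^\circ_i\le KD$. It follows that
$$\sum_{i\in E_D}\frac1{t_i}\le8\Big(2\sum_{i\in E_D}\frac1{t_i^\circ}+\frac1{KD}\Big)\le432\,D\rho(\nu).$$
Set $\tau^D_i=1/(Dt_i)$ on $E_D$, and $\tau^D_i=0$ elsewhere. Then $\|\tau^D\|_1\le432\rho(\nu)$, and every directed cycle $C\subseteq E_D$ has $\sum_{i\in C}1/\tau_i^D=D\,c(C)$.

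**Step 3: repetition.** Repeat the construction $m$ times independently, and let $\tau$ be $128\beta$ times the sum of all the vectors $\tau^D$. The bounds on the time and on $\|\tau\|_1$ follow.

Fix a cycle $C$, and take the scale with $\beta c(C)\le D<2\beta c(C)$. In each repetition, $C\subseteq E_D$ with probability at least $1/2$. Except with probability $e^{-m/8}$, this happens at least $m/4$ times. The map $\tau\mapsto(\sum_{i\in C}1/\tau_i)^{-1}$ is concave and homogeneous, hence superadditive. Therefore
$$\Big(\sum_{i\in C}\frac1{\tau_i}\Big)^{-1}\ge128\beta\cdot\frac m4\cdot\frac1{2\beta c(C)^2}=\frac{16m}{c(C)^2}.\qquad\square$$

### G.2 Proof of Theorem 4

Write $\widehat\Delta_V=\langle\nu,U-V\rangle$. In a trial that reaches its last step, $\widehat\Delta_V\ge q$ for all $V\ne U$. Rounding thus changes the empirical gap of $V$ by at most $\widehat\Delta_V/8$. Let $\xi$ be the error of the fresh means before rounding.

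**Correctness.** Condition on the output of Explore in trial $j$, and suppose that $U\ne U^*$. The difference $U^*-U$ splits into simple directed residual cycles, and one of them, $C$, increases the true mean. Let $V=U\oplus C$.

Acceptance requires $\langle\xi,U-V\rangle\ge\widehat\Delta_V/8=c(C)/8$. When the conclusion of Lemma 4 holds for $C$, the Chernoff bound gives this event probability at most $e^{-m/8}$. So trial $j$ returns a wrong answer with probability at most $2e^{-m/8}\le\delta2^{-j}$. These probabilities sum to at most $\delta$.

**Stopping.** Let $B\ge\max(2\Gamma,\|\mu\|_\infty)$, and suppose that the conclusions of Lemma 3 hold. Then $U=U^*$ is the unique best decision for $\nu$, and $\rho(\nu)\le4\rho$. Since $m\le\ell^2\log(1/\delta)$, the allocation of Lemma 4 has total at most $\ell^{c_1}B$ for a suitable absolute $c_1$.

With probability at least $0.99$, every fresh empirical gap is at least $\frac34\Delta_V\ge\frac12\widehat\Delta_V$. After rounding, it still exceeds $\widehat\Delta_V/4$, so the test accepts. Each such trial therefore stops with probability at least $0.9$, whatever happened earlier. In particular, the algorithm stops almost surely.

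**Cost.** A trial uses at most $\ell^{O(1)}B$ pulls and $K^{1+o(1)}\ell^{O(1)}\log(1/\delta)$ additional time. This includes the uniqueness check, which looks for a directed cycle of zero reduced cost, and the final test, which is one flow computation.

If $\|\mu\|_\infty\le1$, the stopping argument applies as soon as $B\ge2\Gamma$. From then on, each trial doubles $B$ and is followed by another with probability at most $0.1$. Summing the resulting geometric series gives both bounds in expectation. □
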